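# Sharp Limits on Estimating Reward Ratios by Convex Multicategory Outcome Weighted Learning with Negative Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome weighted learning can choose among $k$ treatments with $k-1$ decision functions. For nonnegative rewards, the same functions also determine the ratios of the expected rewards. For rewards of both signs, Zhang et al. (2020) obtained a one-sided bound for two treatments. We determine how far this can be improved at the population level. Suppose that the expected rewards are positive, that their ratios are at most $K$, and that the expected negative part of each reward is at most $\eta$ times its mean. Let $\Lambda=K(1+\eta)/(K+\eta)$. Among all losses convex in $k-1$ functions, the smallest worst-case multiplicative error for the ratios of the best expected reward to the others is exactly $\Lambda^{1/2}$. It is exactly $\Lambda$ if the method must remain exact for nonnegative rewards. One explicit Fisher consistent angle-based loss attains both values for all $k$, $\eta$ and $K$. We also allow parameters to be shared across $m$ patient types. A convex method that is Fisher consistent and reports valid lower bounds on the ratios then needs $mk$ parameters to make those bounds exact.

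**Keywords:** Angle-based Classifier; Convex Surrogate; Individualized Treatment Rule; Lower Bound; Negative Rewards; Outcome Weighted Learning

## 1. Introduction

An individualized treatment rule (ITR) tells a patient which treatment has the largest expected reward. A patient who must also weigh costs and side effects needs to know by how much it leads. Ratios of expected rewards answer this question without reference to a unit of measurement.

Building on Qian and Murphy (2011), Zhao et al. (2012) estimated ITRs by weighted classification, an approach called outcome weighted learning (OWL). The weights are the rewards, so a negative reward destroys convexity. Shifting the rewards restores convexity but changes their ratios. Zhou et al. (2017) worked with a nonconvex objective, while Chen et al. (2018) reflected the loss whenever the reward is negative.

Zhang et al. (2020) combined this inverted loss with the angle-based classifier of Zhang and Liu (2014). Their Multicategory Outcome weighted Margin-based Learning (MOML) solves one convex problem in $k-1$ functions. For nonnegative rewards and suitable smooth losses, their Theorem 5 recovers every reward ratio from the solution. For signed rewards, their Theorem 3 gives only a one-sided bound, and only for $k=2$. It is natural to ask whether a better loss would close the gap.

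Related work does not settle this question. Huang et al. (2019) and Qi et al. (2020) give multicategory methods that accept negative outcomes and target the optimal rule. Meng et al. (2020) use reward ratios to recommend sets of near-optimal treatments, assuming positive outcomes. Van der Laan et al. (2024) observe that negative weights make a doubly robust loss for relative risks nonconvex, and restore convexity using separately estimated outcome regressions. Drnevich et al. (2025) estimate ratios of signed densities with a loss that is linear on the numerator sample. A negative weight in their denominator sample still contributes a concave term.

The standard lower bounds on the dimension of a convex loss examine affine sets of distributions that share a minimizer (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). A vector of reward ratios is specified by $k-1$ linear equations in the distribution, so these bounds do not exclude even exact recovery with $k-1$ functions. We go beyond them with a maximum principle, which compares the minimizers of different distributions.

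This paper makes three contributions. (1) We give a Fisher consistent angle-based loss that yields a two-sided bound on reward ratios for every $k$, when the means are positive and the negative parts are at most $\eta$ times the means. If it reports $t$, the true ratio lies in $[t,\ t+\eta(t-1)]$. (2) We show that every loss that is convex in $k-1$ functions and has minimizers confuses two distributions whose ratios span this interval. No smoothness, symmetry or margin form is assumed. This gives the exact minimax error. (3) For Fisher consistent convex methods with valid lower bounds, we count the parameters needed to improve those bounds when parameters are shared between patients.

Section 2 presents the loss and the lower bounds. Section 3 gives a numerical illustration, and Section 4 discusses the scope of the results. All proofs are in Section 5.

## 2. Methodology

We set up the problem in Section 2.1 and introduce the new loss in Section 2.2. Sections 2.3 and 2.4 contain the lower bounds.

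### 2.1 Reward Ratios and Convex Losses

Let $X$ be the covariates, $A\in\{1,\dots,k\}$ the treatment, with $k\ge2$, and $R$ the reward, scaled so that $|R|\le1$. The propensities $\pi_a(x)>0$ are fixed and known. Write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$.

Until Section 2.4, we condition on $X=x$. A *model* $P$ consists of the $k$ conditional distributions of the reward. Define

$$p_a=E(R_+\mid x,a),\qquad n_a=E(R_-\mid x,a),\qquad \mu_a=p_a-n_a,\qquad \mu_*=\max_a\mu_a .$$

We assume throughout that every $p_a>0$. When $\mu_a>0$, the ratio of interest is $\rho_a=\mu_*/\mu_a$. For a positive vector $v$, let $\sigma(v)=\max_a v_a/\min_a v_a$, and put $\sigma(P)=\sigma(\mu)=\max_a\rho_a$. For $\eta\ge0$ and $1<K\le\infty$, let

$$\mathcal P(\eta,K)=\{P:\ \mu_a>0\text{ and }n_a\le\eta\mu_a\text{ for all }a,\ \ \sigma(P)\le K\}.$$

Thus $\eta=0$ corresponds to nonnegative rewards.

A *convex loss of dimension $d$* is a real function $L(r,a,f)$ that is convex in $f\in\mathbb R^d$ and has finite expectations. Its inverse propensity weighted conditional risk is

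$$S_P(f)=\sum_{a=1}^kE\{L(R,a,f)\mid x,a\}. \tag{2.1}$$

The dependence on $r$, $a$ and $x$ is arbitrary. In particular, the definition covers fixed shifts and transformations of the reward. A loss in $k$ functions with a sum-to-zero constraint has dimension $k-1$.

A *link* $g:\mathbb R^d\to(0,\infty)^k$ turns a minimizer into estimated ratios. The *error* of $(L,g)$ on a class of models is

$$\sup_P\ \sup_{f\in\operatorname{argmin}S_P}\ \max_a\ \max\left\{\frac{g_a(f)}{\rho_a},\frac{\rho_a}{g_a(f)}\right\}.$$

We set the error to $\infty$ if some model in the class has no minimizer. A method with error one is *exact* on the class.

Angle-based methods use unit vectors $W_1,\dots,W_k\in\mathbb R^{k-1}$ that form a regular simplex centered at the origin. They recommend a treatment with the largest margin $u_a=\langle W_a,f\rangle$. As $f$ varies, the margins range over all vectors with $\sum_au_a=0$. The inverted loss of MOML is

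$$L(r,a,f)=r_+\ell(u_a)+r_-\ell(-u_a). \tag{2.2}$$

**Proposition 1.** *Let $\ell$ be convex and differentiable, with $\ell'<0$.*

*(a) For $k=2$, with $u_1=f=-u_2$, every minimizer $f^*$ of the risk of (2.2) satisfies*

$$\frac{\ell'(-f^*)}{\ell'(f^*)}=\frac{\mu_1+n_1+n_2}{\mu_2+n_1+n_2}. \tag{2.3}$$

*(b) For every $k\ge2$ and $\eta>0$, the loss (2.2) has infinite error on $\mathcal P(\eta,\infty)$, whatever the link.*

Part (a) makes the bound in Theorem 3 of Zhang et al. (2020) explicit, and it shows where information is lost. The negative part of the better treatment enters the denominator, where it can dominate the mean of the worse treatment.

### 2.2 A One-sided Loss for Multicategory Treatments

To keep the negative parts of different treatments apart, we propose the *one-sided loss* and link

$$L(r,a,f)=-r\,u_a+\tfrac12\,r_+\{(u_a)_-\}^2,\qquad g_a(f)=1+(u_a)_- . \tag{2.4}$$

This loss is convex and differentiable. It can replace (2.2) in the penalized MOML objective, and the recommendation rule is unchanged.

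Its ingredients have precedents. A linear term paired with a weighted square is used for density ratios by Kanamori et al. (2009). Losses that are linear on one side appear in Reid and Williamson (2010) and Meng et al. (2020). The next theorem describes what the combination achieves for signed rewards.

**Theorem 1.** *Let $\Delta_a=\mu_*-\mu_a$. For every model with all $p_a>0$, the risk of (2.4) attains its minimum, and*

$$S_P(f)-\min S_P=\sum_{a=1}^k\left[\Delta_a(u_a)_++\frac{p_a}{2}\left\{(u_a)_--\frac{\Delta_a}{p_a}\right\}^2\right]. \tag{2.5}$$

*Every minimizer $f^*$ recommends a best treatment. Whenever $\mu_a>0$,*

$$g_a(f^*)=\frac{\mu_*+n_a}{\mu_a+n_a}. \tag{2.6}$$

*Consequently, on $\mathcal P(\eta,\infty)$,*

$$g_a(f^*)\ \le\ \rho_a\ \le\ g_a(f^*)+\eta\{g_a(f^*)-1\}. \tag{2.7}$$

The one-sided loss is therefore Fisher consistent, and it is exact for nonnegative rewards. For two treatments with distinct positive means, (2.6) is strictly closer to the true ratio than (2.3) whenever the better treatment can give a negative reward.

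**Remark 1.** Identity (2.5) also controls approximate minimizers. If the excess risk is $\mathcal E$, then $\sum_ap_a\{g_a(f)-g_a(f^*)\}^2\le2\mathcal E$. The recommended treatment $j$ has $u_j\ge0$, so $\Delta_j^2\le2p_j\mathcal E$.

### 2.3 A Lower Bound for All Convex Losses

Our main result shows that no convex loss in $k-1$ functions avoids the interval (2.7). This holds even if the loss is designed for a single ratio $t$ and a single value of $\eta$.

**Theorem 2.** *Let $t>1$, $\eta>0$ and $K=t+\eta(t-1)$. Let $L$ be a convex loss of dimension $d\le k-1$ whose risk has a minimizer for every model in $\mathcal P(0,K)$. Then there are models*

$$Q\in\mathcal P(0,t)\qquad\text{and}\qquad P\in\mathcal P(\eta,K)\ \text{ with }\ \sigma(P)=K$$

*whose risks have a common minimizer. In both models, the rewards take values in $\{-1,0,1\}$ and $n_1=\dots=n_k$.*

Because the negative parts are equal, both models satisfy Assumption 1 of Zhang et al. (2020), which requires the best treatment to have the smallest $n_a$. That assumption therefore does not remove the obstruction. Together, Theorems 1 and 2 give the minimax error.

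**Theorem 3.** *Let $\eta>0$ and $1<K\le\infty$. Put $\Lambda=K(1+\eta)/(K+\eta)$, with $\Lambda=1+\eta$ when $K=\infty$.*

*(a) Over all convex losses of dimension $k-1$ and all links, the smallest error on $\mathcal P(\eta,K)$ is $\Lambda^{1/2}$. It is attained by the loss (2.4) with the link $\Lambda^{1/2}g$.*

*(b) Among those methods that are exact on $\mathcal P(0,K)$, the smallest error on $\mathcal P(\eta,K)$ is $\Lambda$. It is attained by the loss and link (2.4).*

Replacing every negative reward by zero, and then applying a method that is exact for nonnegative rewards, has error at most $1+\eta$. When $K=\infty$, part (b) says that no method in its class has a better worst case than this truncation. The one-sided loss achieves the same error and also remains Fisher consistent, which truncation does not.

**Remark 2.** Both restrictions in Theorem 2 are needed. With $k$ functions, the loss $(r-f_a)^2$ recovers all the means. With $k-1$ functions, the loss $re^{-u_a}$ recovers all ratios of positive means, because $\mu_ae^{-u_a}$ is constant in $a$ at its minimizer. This loss is concave when $r<0$.

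Theorem 2 also applies to a discrete target. Following Meng et al. (2020), but with larger rewards preferred, call treatment $a$ *near-optimal* if $\rho_a\le t$, for a fixed threshold $t>1$.

**Corollary 1.** *Under the conditions of Theorem 2, consider any rule that maps a minimizer to a set of treatments. Either it omits a near-optimal treatment for some model with nonnegative rewards, or it includes a treatment with $\rho_a=t+\eta(t-1)$ for some model in $\mathcal P(\eta,K)$. Conversely, on $\mathcal P(\eta,\infty)$, the set $\{a:g_a(f^*)\le t\}$ from (2.4) contains every near-optimal treatment and none with $\rho_a>t+\eta(t-1)$.*

Thus any positive $\eta$ raises the number of functions that a convex loss needs for near-optimal sets to $k$, whereas $k-1$ suffice when $\eta=0$.

### 2.4 Sharing Parameters across Patients

One might try to replace the missing $k$th function by a few parameters common to all patients, such as the coefficients of a jointly fitted baseline model. To study this, let $X$ take $m$ values with fixed positive probabilities. Let $L(r,a,x,\theta)$ be any real loss that is convex in $\theta\in\mathbb R^d$. Its risk is the average of (2.1) over $X$. From $\theta$, the method reports a treatment $D(x,\theta)$ and numbers $g_a(x,\theta)$.

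We require the two guarantees that Theorems 2 and 3 of Zhang et al. (2020) provide for binary treatments.

**Assumption A.** *For every distribution with rewards in $\{-1,0,1\}$ and all $p_a(x)>0$, every risk minimizer $\theta$, and every $x$: (i) $D(x,\theta)$ is a best treatment at $x$; and (ii) $g_a(x,\theta)\le\mu_*(x)/\mu_a(x)$ whenever $\mu_a(x)>0$.*

By Theorem 1, applying (2.4) separately at each $x$ satisfies Assumption A with $d=m(k-1)$.

**Theorem 4.** *Suppose that Assumption A holds. Take any distribution with rewards in $\{-1,0,1\}$ such that, for all $x$ and $a$,*

$$\mu_a(x)>0,\qquad p_a(x)+n_a(x)\le\tfrac12,\qquad s(x):=\min_bn_b(x)>0 .$$

*Let $\theta$ minimize its risk. Let $m_0$ be the number of values $x$ at which*

$$g_a(x,\theta)>\frac{\mu_*(x)+s(x)}{\mu_a(x)+s(x)}\qquad\text{for all }a\ne D(x,\theta). \tag{2.8}$$

*Then $d\ge m+(k-1)m_0$.*

Theorem 4 holds at every distribution of the stated form. When the negative parts are equal across treatments, the right side of (2.8) is exactly the bound (2.6). Improving all of these bounds by any amount thus takes $mk$ parameters, and so does making them exact. That is as many as estimating every conditional mean. For $k=2$, the theorem reads $d\ge m+m_0$. Equality is attained, when the two means differ at each $x$, by using least squares at $m_0$ values of $x$ and (2.4) at the others.

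**Remark 3.** Suppose that the loss is outcome weighted, so that $L(r,a,x,\theta)=|r|L(\operatorname{sign}r,a,x,\theta)$. Its risk is then linear in the $p_a(x)$ and $n_a(x)$. Rescaling all of them changes neither the minimizers nor (2.8). For such losses, Theorem 4 holds at every distribution with positive $\mu_a(x)$ and $s(x)$, including continuous ones.

## 3. Numerical Illustration

Table 1 compares the population lower bounds (2.3) and (2.6) for two treatments with $n_a=\mu_a/4$. The entries are computed from the formulas. The row for the inverted loss is the same for every $\ell$ in Proposition 1 for which a minimizer exists.

**Table 1:** Lower bounds on the reward ratio when $\eta=1/4$.

| True ratio | 1.5 | 2 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Inverted loss | 1.31 | 1.57 | 2.33 | 3.40 | $\to5$ |
| One-sided loss | 1.40 | 1.80 | 3.40 | 8.20 | $\to\infty$ |

In this example the inverted loss never reports more than 5. The one-sided loss always reports at least 80% of the true ratio. By Theorem 3(a), no convex loss in one function can give a valid lower bound with a larger guaranteed percentage on $\mathcal P(1/4,\infty)$.

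## 4. Discussion

The gap between Theorems 3 and 5 of Zhang et al. (2020) has two parts. One comes from the inverted loss and is removed by (2.4). The other is the factor $\Lambda$, which every convex loss in $k-1$ functions must incur if it is exact for nonnegative rewards. This factor does not depend on the number of treatments.

Our results concern population minimizers, so the error they describe does not vanish with more data. We make no claim about finite sample efficiency. The classes $\mathcal P(\eta,K)$ contain arbitrarily small means, and the proof of Theorem 2 uses this freedom of scale. Procedures that first estimate a baseline function in a separate step are outside our framework. Finally, for $k\ge3$, Theorem 4 counts only the patient types at which all $k-1$ bounds improve. We have not determined the cost of improving a subset of them.

## 5. Supplemental Material: Proofs

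We use linear programming duality and two facts about finite convex functions on $\mathbb R^d$. They are continuous and have subgradients everywhere. Also, the subdifferential of a finite sum is the sum of the subdifferentials (Rockafellar, 1970, Theorem 23.8).

### 5.1 Proof of Proposition 1

For (a), differentiate the risk $(p_1+n_2)\ell(f)+(p_2+n_1)\ell(-f)$.

For (b), let $\omega=-\ell'$, which is positive, continuous and nonincreasing. A margin vector $u$ minimizes the risk if and only if

$$p_a\omega(u_a)-n_a\omega(-u_a)\quad\text{does not depend on }a. \tag{5.1}$$

If $\sup\omega/\inf\omega<\infty$, then a model with nonnegative rewards and $\sigma(P)>\sup\omega/\inf\omega$ has no minimizer. The error is then infinite.

Otherwise $\omega(-b)/\omega(b)\to\infty$ as $b\to\infty$, so this quotient equals $1+1/\eta$ for some $b>0$. Put $u=(b,-b,0,\dots,0)$. For $0\le\eta'<\eta$, define

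$$\mu_1=\frac{c}{\omega(b)(1-\eta'/\eta)},\quad n_1=\eta'\mu_1,\qquad \mu_a=\frac{c}{\omega(u_a)},\quad n_a=0\quad(a\ge2).$$

For small enough $c>0$, these values are realized by a model in $\mathcal P(\eta,\infty)$. Every expression in (5.1) equals $c$, so $u$ is a minimizer for every $\eta'$. But $\rho_2\ge\mu_1/\mu_2\to\infty$ as $\eta'\uparrow\eta$. ∎

### 5.2 Proof of Theorem 1

Since $\sum_au_a=0$,

$$S_P(f)=\sum_a\left[-\mu_au_a+\tfrac12p_a\{(u_a)_-\}^2\right]=\sum_a\left[\Delta_au_a+\tfrac12p_a\{(u_a)_-\}^2\right].$$

Completing the square shows that $S_P(f)+\sum_a\Delta_a^2/(2p_a)$ equals the right side of (2.5), which is nonnegative. It vanishes if we set $u_a=-\Delta_a/p_a$ for every treatment except one best treatment, and give that treatment the nonnegative margin that makes the sum zero. This proves (2.5).

At any minimizer, $(u_a)_-=\Delta_a/p_a$ for all $a$. Every suboptimal treatment thus has a negative margin, while the largest margin is nonnegative. This proves Fisher consistency. Moreover, $g_a(f^*)=1+\Delta_a/p_a$, which is (2.6). Finally,

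$$\rho_a-1=(1+n_a/\mu_a)\{g_a(f^*)-1\},$$

which gives (2.7). ∎

### 5.3 Proof of Theorem 2

For $p\in[0,1]^k$ and $s\ge0$ with all $p_a+s\le1$, let $(p,s)$ denote the model in which treatment $a$ gives rewards $1$, $-1$ and $0$ with probabilities $p_a$, $s$ and $1-p_a-s$. Define the convex functions

$$\Omega(f)=\sum_aL(0,a,f),\qquad \Psi(f)=\sum_aL(-1,a,f).$$

The risk $S_{p,s}$ is affine in $(p,s)$, and

$$S_{p,s}=S_{p,0}+s(\Psi-\Omega). \tag{5.2}$$

Write $M(p)=\operatorname{argmin}S_{p,0}$ and $\varepsilon=\eta/(1+\eta)$. For a positive vector $p$, the model $(p,s)$ lies in $\mathcal P(\eta,\infty)$ exactly when $s\le\varepsilon\min_ap_a$. When equality holds, its largest reward ratio is

$$\frac{\sigma(p)-\varepsilon}{1-\varepsilon}=\sigma(p)+\eta\{\sigma(p)-1\}. \tag{5.3}$$

Call $Q=(q,0)\in\mathcal P(0,t)$ and $P=(p,s)\in\mathcal P(\eta,\infty)$ a *confused pair* if they share a minimizer and $\sigma(P)\ge K$. It suffices to find such a pair. Indeed, all mixtures of $Q$ and $P$ share that minimizer and lie in $\mathcal P(\eta,\infty)$, and by continuity one of them has $\sigma=K$.

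Suppose, for a contradiction, that there is no confused pair.

**Step 1: the structure at a minimizer.** Let $q$ be positive, with $\max_aq_a\le1/2$ and $\sigma(q)\le t$, and let $f\in M(q)$. As in Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021), we fix subgradients that certify optimality. There are $\alpha_a\in\partial L(1,a,f)$ and $\beta_a\in\partial L(0,a,f)$ such that

$$\beta+Gq=0,\qquad\text{where }\beta=\sum_a\beta_a\text{ and }G=(\alpha_1-\beta_1,\dots,\alpha_k-\beta_k)\in\mathbb R^{d\times k}.$$

For every $p\in[0,1]^k$, we have $\beta+Gp\in\partial S_{p,0}(f)$.

Since $d<k$, the kernel of $G$ is nontrivial. Take any nonzero $v$ in it, scaled so that $\max_a|v_a|=1$ and some coordinate equals $-1$. Let $\tau_0$ be the largest $\tau$ with $q+\tau v\ge0$. Then $0<\tau_0\le1/2$. For $0\le\tau\le\tau_0$, we therefore have $q+\tau v\in[0,1]^k$ and $f\in M(q+\tau v)$.

If $q+\tau_0v\ne0$, then $\sigma(q+\tau v)\to\infty$ as $\tau\uparrow\tau_0$, which produces a confused pair. Hence $v$ is a multiple of $q$. It follows that

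$$\ker G=\operatorname{span}(q),\qquad G\text{ maps onto }\mathbb R^d,\qquad\beta=0 .$$

We record three consequences.

(A) The point $f$ minimizes $\Omega$, since $\beta\in\partial\Omega(f)$.

(B) We have $f\in M(\delta q)$ whenever $\delta>0$ and $\delta q\in[0,1]^k$. Applying this to both $q$ and $\delta q$ gives $M(\delta q)=M(q)$ for $0<\delta\le1$.

(C) For every $h\in\partial\Psi(f)$ and every model $(p,s)$, we have $Gp+sh\in\partial S_{p,s}(f)$. To see this, write $h=\sum_a\gamma_a$ with $\gamma_a\in\partial L(-1,a,f)$. Then

$$\sum_a\{p_a\alpha_a+s\gamma_a+(1-p_a-s)\beta_a\}=Gp+sh+(1-s)\beta=Gp+sh .$$

**Step 2: compactness.** Define

$$\mathcal Q=\Big\{q>0:\ \sum_aq_a=\tfrac12,\ \sigma(q)\le t\Big\},\qquad\mathcal M=\bigcup_{q\in\mathcal Q}M(q).$$

The set $\mathcal Q$ is compact. The set $\mathcal M$ is nonempty by assumption, and it is closed by continuity. We show that it is bounded.

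If it is not, there are $q_i\to q$ in $\mathcal Q$ and $f_i\in M(q_i)$ with $\|f_i\|\to\infty$. Fix $f\in M(q)$, and pass to a subsequence along which $v_i=(f_i-f)/\|f_i-f\|$ converges to a unit vector $v$. For fixed $\tau\ge0$ and large $i$, convexity gives $S_{q_i,0}(f+\tau v_i)\le S_{q_i,0}(f)$. Taking limits shows that $M(q)$ contains the ray $\{f+\tau v:\tau\ge0\}$.

The risk $S_{q,0}$ is constant on this ray. It is a combination, with positive weights, of the convex functions $L(1,a,\cdot)$ and $L(0,a,\cdot)$, so each of them is affine on the ray. Apply Step 1 at the point $f+v\in M(q)$. Since this point is interior to the ray, the slope of $S_{p,0}$ along the ray is $\langle Gp,v\rangle$ for every $p$.

Choose $z$ with $Gz=-v$. For small $\delta>0$, the model $(q+\delta z,0)$ lies in $\mathcal P(0,K)$, because $K>t$. Its risk has slope $-\delta$ along the whole ray and so has no minimizer. This contradicts the assumption of the theorem.

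**Step 3: a maximum principle.** By Step 2, some $f_0$ maximizes $\Psi$ over $\mathcal M$. Choose $q\in\mathcal Q$ with $f_0\in M(q)$, a corresponding matrix $G$ from Step 1, and $h\in\partial\Psi(f_0)$.

Suppose first that $h=0$. Then $f_0$ is also a global minimizer of $\Psi$, and hence so is every point of $\mathcal M$. Take $p\in\mathcal Q$ with $\sigma(p)=t$, and take $f\in M(p)$. Apply (C) at $f$ with the subgradient $0\in\partial\Psi(f)$. It shows that $f$ minimizes $S_{p,s}$ for $s=\varepsilon\min_ap_a$. By (5.3), the models $(p,0)$ and $(p,s)$ form a confused pair.

Now suppose that $h\neq0$. Choose $z$ with $Gz=-h$. By adding a multiple of $q$, we can arrange that $\sum_az_a=0$. Since $z\ne0$, it has a negative coordinate. Put $p(s)=q+sz$. Let $s_1$ be the largest $s\ge0$ with $p(s)\in\mathcal Q$, and let $s_2>s_1$ be the first positive $s$ at which a coordinate of $p(s)$ vanishes. Then

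$$\sigma\{p(s)\}\ge t\qquad\text{for }s_1\le s<s_2. \tag{5.4}$$

Fix $0<\delta\le1$ with $\delta s_2\le1/2$. Since $Gp(s)+sh=0$, property (C) gives

$$f_0\in\operatorname{argmin}S_{\delta p(s),\,\delta s}\qquad\text{for }0\le s<s_2. \tag{5.5}$$

We claim that $f_0\in M(\delta p(s_1))$. Take any $f_1\in M(\delta p(s_1))$. By (B), $f_1\in\mathcal M$, so $\Psi(f_1)\le\Psi(f_0)$. By (A), $\Omega(f_1)=\Omega(f_0)$. Now (5.2), together with (5.5) at $s=s_1$, gives

$$S_{\delta p(s_1),0}(f_0)-S_{\delta p(s_1),0}(f_1)\le\delta s_1\{\Psi(f_1)-\Psi(f_0)\}\le0,$$

which proves the claim.

Define $\bar p(s)=p(\max\{s,s_1\})$. Then $f_0$ minimizes $S_{\delta\bar p(s),\,\delta s}$ for all $0\le s<s_2$. For $s\ge s_1$, this is (5.5). For $s<s_1$, this risk is a convex combination of $S_{\delta p(s_1),0}$ and $S_{\delta p(s_1),\,\delta s_1}$, and $f_0$ minimizes both.

The continuous function $s-\varepsilon\min_a\bar p_a(s)$ is negative at $0$ and positive near $s_2$. It therefore vanishes at some $s\in(0,s_2)$. At this $s$, the model $P=(\delta\bar p(s),\delta s)$ lies in $\mathcal P(\eta,\infty)$, and $\sigma(P)\ge K$ by (5.3) and (5.4). It shares the minimizer $f_0$ with $(q,0)$. Both cases thus produce a confused pair, which is the desired contradiction. ∎

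### 5.4 Proofs of Theorem 3 and Corollary 1

By (2.7), on $\mathcal P(\eta,K)$ the one-sided loss satisfies

$$1\le\frac{\rho_a}{g_a(f^*)}\le\frac{\rho_a(1+\eta)}{\rho_a+\eta}\le\Lambda .$$

It is exact for nonnegative rewards by (2.6). This proves both upper bounds in Theorem 3.

For the lower bounds, first let $K<\infty$, and set $t=(K+\eta)/(1+\eta)$. Then $K=t+\eta(t-1)$ and $K/t=\Lambda$. A method $(L,g)$ with finite error satisfies the conditions of Theorem 2. Let $Q$ and $P$ be the resulting models, with common minimizer $f$, and let $a$ be a worst treatment under $P$. Then $\rho_a(P)=K$ and $\rho_a(Q)\le t$. The error is therefore at least

$$\max\{K/g_a(f),\ g_a(f)/t\}\ge\Lambda^{1/2}.$$

If the method is exact at $Q$, then $g_a(f)\le t$, and the error is at least $K/t=\Lambda$. The case $K=\infty$ follows by letting $K\to\infty$.

For Corollary 1, use the same notation with the given $t$. Treatment $a$ is near-optimal under $Q$ and has ratio $K$ under $P$. The set reported at $f$ either omits $a$ or includes it, which gives the two alternatives. The converse follows from (2.7). ∎

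### 5.5 Proof of Theorem 4

Identify a distribution with rewards in $\{-1,0,1\}$ with the vector $w=(p_a(x),n_a(x))_{x,a}$. Let $w^0$ be the given distribution. Since $p_a(x)+n_a(x)\le1/2$ at $w^0$, every point of the box $\mathcal B=\{w:0\le w\le2w^0\}$ is a distribution.

Choose subgradients at $\theta$ of the finitely many functions $L(r,a,x,\cdot)$ that certify optimality under $w^0$. Weighting them as in the risk of $w$ defines an affine map $H:\mathcal B\to\mathbb R^d$ with $H(w^0)=0$. The vector $H(w)$ is a subgradient at $\theta$ of the risk of $w$. Hence $\theta$ minimizes the risk of every $w$ in $\mathcal Z=\{w\in\mathcal B:H(w)=0\}$.

**Step 1: inequalities that hold on $\mathcal Z$.** At each $x$, relabel the treatments so that $D(x,\theta)=1$. Consider the following linear functions of $w$:

$$U_x=\mu_1(x)-\mu_2(x)\quad\text{for every }x,$$

$$V_{xj}=\mu_1(x)-g_j(x,\theta)\,\mu_j(x)\quad\text{for }j\ge2\text{ and every }x\text{ satisfying (2.8)}.$$

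There are $N=m+(k-1)m_0$ of them. List them as $F_1,\dots,F_N$.

Let $w\in\mathcal Z$ have positive coordinates. Assumption A(i) gives $\mu_1(x)=\mu_*(x)$, so $U_x(w)\ge0$. If $\mu_j(x)>0$, Assumption A(ii) gives $V_{xj}(w)\ge0$. If $\mu_j(x)\le0$, the same inequality follows from $\mu_1(x)\ge\mu_j(x)$ and $g_j(x,\theta)>1$. Every point of $\mathcal Z$ is a limit of such points along the segment to $w^0$. Thus $F_i\ge0$ on $\mathcal Z$ for all $i$.

By linear programming duality, there are $y_1,\dots,y_N\in\mathbb R^d$ with

$$F_i(w)\ge\langle y_i,H(w)\rangle\qquad\text{for all }w\in\mathcal B .$$

Suppose that $d<N$. Then $\sum_ic_iy_i=0$ for some $c\ne0$. If $w',w''\in\mathcal B$ and $w'+w''=2w^0$, then $H(w'')=-H(w')$. Therefore

$$\sum_{c_i>0}c_iF_i(w')+\sum_{c_i<0}|c_i|F_i(w'')\ \ge\ \Big\langle\sum_ic_iy_i,\ H(w')\Big\rangle=0. \tag{5.6}$$

**Step 2: a choice that violates (5.6).** Each $F_i$ involves a single $x$, so we may choose the blocks of $w'$ and $w''$ separately for each $x$. Fix $x$, and let $\mu_a$ and $s$ denote their values under $w^0$.

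The functions at $x$ with nonzero coefficients fall into two groups according to sign, either of which may be empty. If $U_x$ has a nonzero coefficient, call its group the first group. Otherwise, call the positive group the first. Let $T$ be the set of $j$ for which $V_{xj}$ is in the second group.

Define a block $v$ by setting all $p_a=0$, with $n_a=2s$ for $a\in T\cup\{1\}$ and $n_a=0$ otherwise. Then $0\le v\le2w^0_x$. Assign $v$ and $2w_x^0-v$ to the $x$-blocks of $w'$ and $w''$, in the order that makes (5.6) evaluate the first group at $v$.

For the second group, (2.8) gives

$$V_{xj}(2w_x^0-v)=2\{\mu_1+s-g_j(x,\theta)(\mu_j+s)\}<0\qquad(j\in T).$$

For the first group, $V_{xj}(v)=-2s<0$ when $j\notin T$. Also $U_x(v)\le0$, with $U_x(v)=-2s$ when $T$ is empty.

The contribution of $x$ to the left side of (5.6) is therefore nonpositive, and it is negative if any coefficient at $x$ is nonzero. Since $c\neq0$, the left side of (5.6) is negative. This contradiction proves that $d\ge N$. ∎

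## References

Chen J, Fu H, He X, Kosorok MR, and Liu Y (2018). Estimating Individualized Treatment Rules for Ordinal Treatments. *Biometrics* 74, 924–933.

Drnevich M, Jiggins S, and Cranmer K (2025). Quasiprobabilistic Density Ratio Estimation with a Reverse Engineered Classification Loss Function. arXiv:2512.19913.

Finocchiaro J, Frongillo R, and Waggoner B (2021). Unifying Lower Bounds on Prediction Dimension of Consistent Convex Surrogates. arXiv:2102.08218.

Huang X, Goldberg Y, and Xu J (2019). Multicategory Individualized Treatment Regime Using Outcome Weighted Learning. *Biometrics* 75, 1216–1227.

Kanamori T, Hido S, and Sugiyama M (2009). A Least-squares Approach to Direct Importance Estimation. *Journal of Machine Learning Research* 10, 1391–1445.

Meng H, Zhao YQ, Fu H, and Qiao X (2020). Near-optimal Individualized Treatment Recommendations. *Journal of Machine Learning Research* 21, 1–28.

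Qi Z, Liu D, Fu H, and Liu Y (2020). Multi-armed Angle-based Direct Learning for Estimating Optimal Individualized Treatment Rules with Various Outcomes. *Journal of the American Statistical Association* 115, 678–691.

Qian M and Murphy SA (2011). Performance Guarantees for Individualized Treatment Rules. *Annals of Statistics* 39, 1180–1210.

Ramaswamy HG and Agarwal S (2016). Convex Calibration Dimension for Multiclass Loss Matrices. *Journal of Machine Learning Research* 17, 1–45.

Reid MD and Williamson RC (2010). Composite Binary Losses. *Journal of Machine Learning Research* 11, 2387–2422.

Rockafellar RT (1970). *Convex Analysis*. Princeton University Press.

van der Laan L, Carone M, and Luedtke A (2024). Combining T-learning and DR-learning: A Framework for Oracle-efficient Estimation of Causal Contrasts. arXiv:2402.01972.

Zhang C, Chen J, Fu H, He X, Zhao YQ, and Liu Y (2020). Multicategory Outcome Weighted Margin-based Learning for Estimating Individualized Treatment Rules. *Statistica Sinica* 30, 1857–1879.

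Zhang C and Liu Y (2014). Multicategory Angle-based Large-margin Classification. *Biometrika* 101, 625–640.

Zhao Y, Zeng D, Rush AJ, and Kosorok MR (2012). Estimating Individualized Treatment Rules Using Outcome Weighted Learning. *Journal of the American Statistical Association* 107, 1106–1118.

Zhou X, Mayer-Hamblett N, Khan U, and Kosorok MR (2017). Residual Weighted Learning for Estimating Individualized Treatment Rules. *Journal of the American Statistical Association* 112, 169–187.
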